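# Risk-averse mean field games with frequent decisions: a sharp threshold and a nonlinear master equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the mean field approximation of a risk-averse $N$-player game survives a refinement of the time step $h$. The games have finitely many states, a fixed horizon, and bounded Lipschitz jump rates and costs. Players use the nested criterion of Cheng and Jaimungal, built from a law-invariant coherent risk measure that is Lipschitz in $L^1$. For heterogeneous policies that are Lipschitz in the population distribution, the average stepwise exploitability differs from its mean field counterpart by $O((1+Nh)^{-1/2})$. This order is attained for every such risk measure other than the expectation. For these measures, the approximation therefore holds for all such games exactly when $Nh\to\infty$.

For spectral risk measures and time-continuous data, we identify the limit as $N\to\infty$, $h\to0$ and $Nh\to\theta$. Its Hamiltonian is the risk of a Poisson sum. If, moreover, rates are affine and running costs are strongly convex in the action, with Lipschitz gradients, then all Markov perfect equilibria converge to the Lipschitz solution of the corresponding master equation, whenever that solution exists. It exists for short horizons.

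## 1. Introduction

Mean field games (MFGs), introduced in [HMC06] and [LL07], replace a large population by a deterministic flow of distributions. For risk-neutral players on a finite state space, the accuracy of this replacement is well understood, even in continuous time. Mean field equilibria (MFEs) yield $O(N^{-1/2})$-equilibria of the $N$-player game ($N$pG) [CF20], and Nash equilibria converge when the master equation has a smooth solution [BC18, CP19].

Less is known for risk-averse players. Exponential utility is treated in [SBR20]. The nested risk measures of [Rus10] are treated in [BLP21], where each player is averse to her own noise only. Cheng and Jaimungal [CJ23] let the one-step risk measure act on the joint transition of all players. They compare exploitabilities in the $N$pG and in the MFG, for heterogeneous policies that depend continuously on the population. The number $K$ of periods is fixed in their analysis. Their error contains the factor $\bar c^{\,K}$, where $\bar c$ is the $L^1$-Lipschitz constant of the risk measure.

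This paper asks whether that approximation survives when the players decide more often. We fix the horizon $T$, the jump rates and the risk measure, and let the step $h=T/K$ decrease. For a single player nothing degenerates: nested average value-at-risk along a jump process has a nontrivial continuous-time limit, without any rescaling of the risk level [DR18]. One might therefore expect an error $O(N^{-1/2})$, uniformly in $h$. The bounds of [CJ23], in contrast, are small only when $N$ is exponentially large in $1/h$.

The right condition lies in between. It involves $Nh$, the order of the number of players who jump in one period. We work with finitely many states, bounded Lipschitz data, and law-invariant coherent risk measures that are Lipschitz in $L^1$. Our contributions are the following.

1. For policies that are Lipschitz in the population distribution, both directions of the approximation in [CJ23] hold with error $O((1+Nh)^{-1/2})$ (Theorem 5.1). We use the stepwise exploitability without the exponential weights of [CJ23], and show that it still controls the mean field end exploitability (Proposition 4.1).

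2. The error is of exactly this order for every such risk measure other than the expectation (Theorem 5.2). When $Nh$ stays bounded, there is a fixed game in which every Markov perfect equilibrium stays far from every MFE. The limits $N\to\infty$ and $h\to0$ thus do not commute.

3. For spectral risk measures and time-continuous data, we compute the limiting values of a common Lipschitz feedback when $Nh\to\theta\in[0,\infty]$ (Theorem 6.1). Under a convexity assumption, all Markov perfect equilibria converge to the Lipschitz solution of a master equation, provided it exists (Theorem 6.2). For finite $\theta$ and risk-averse players, this equation is nonlinear in the measure derivative. We prove existence for short horizons, and for all horizons in one example. General existence for long horizons is left open.

Several earlier ideas enter the argument. The framework and the flow associated with a heterogeneous scenario come from [CJ23]. Risk premia proportional to the size of a small risk are the first-order risk aversion of [SS90]. Their accumulation under frequent evaluation by one agent is discussed in [Sta10, AH20, PS23]. The tilting of a player's own jump rates appears in [DR18]. Our limit proofs use the monotone scheme method of [BS91], the comparison of equilibria with a master field from [CDLL19], and a fixed point view of Lipschitz solutions as in [BLL24].

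Our limit game is related to MFGs with ambiguity, studied in [LNP24, LZZZ26, JGT26, DL26]. The closest is [LZZZ26], where ambiguous transition kernels make the population flow uncertain. In those works ambiguity is an input of the limit model. Here it is absent from the MFG at every fixed $h$, and it arises from the joint limit. To our knowledge, the threshold, the sharp rate and the Poisson Hamiltonian below are new.

Section 2 gives heuristics. Sections 3 and 4 introduce the model and the exploitabilities. Sections 5 and 6 state the main results, and Section 7 proves them. Appendix A contains a solvable example, and Appendix B collects technical results.

## 2. Heuristics on frequent decisions

Nothing in this section is used in the proofs.

In one period, a player's continuation value moves for two reasons. Her own state jumps with probability $O(h)$, which changes the value by $O(1)$. In addition, about $Nh$ other players jump, and each of them changes the value by $O(1/N)$. The second contribution has mean $O(h)$. Its mean absolute deviation is of order
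$$\min\{h,\sqrt{h/N}\}\asymp h(1+Nh)^{-1/2}.$$

Along the actual trajectory these fluctuations largely cancel, and they add up to $O(N^{-1/2})$. A coherent risk measure, however, charges in each period a premium proportional to the deviation. Premia do not cancel. Over $T/h$ periods they amount to a quantity of order $(1+Nh)^{-1/2}$, which the MFG omits.

If $Nh\to\theta\in(0,\infty)$, the numbers of jumps in one period become Poisson variables, and the total premium has a nonzero limit. The population then follows a deterministic path, while each player evaluates her prospects as if an adversary could steer it.

## 3. Setup and preliminaries

### 3.1. Notation

The state space $\mathbb X$ has $d$ elements, and $\Delta=\mathcal P(\mathbb X)\subset\mathbb R^{\mathbb X}$. We write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the supremum norm. The action space $(\mathbb A,d_{\mathbb A})$ is a compact metric space, and $\mathcal P(\mathbb A)$ carries the 1-Wasserstein distance. For $N\ge2$ and $\mathbf x\in\mathbb X^N$, let $\overline\delta_{\mathbf x}=\frac1N\sum_n\delta_{x^n}$. The horizon $T$ is divided into $K$ periods of length $h=T/K$, and $t_k=kh$.

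### 3.2. Controlled dynamics

The data are nonnegative jump rates $q_x(t,\xi,a)=(q_{xy}(t,\xi,a))_{y\ne x}$, a running cost $c(t,x,\xi,a)$, a terminal cost $V(x,\xi)$, and an initial law $\mathring\xi\in\Delta$. The transition kernel in period $k$ is
$$P_{k,x,\xi,a}=\delta_x+h\sum_{y\ne x}q_{xy}(t_k,\xi,a)(\delta_y-\delta_x).$$

A *scenario* is a family of policies $\mathfrak p^n_k:\mathbb X^N\to\mathcal P(\mathbb A)$. It generates the dynamics
$$\mathbf X_0\sim\mathring\xi^{\otimes N},\qquad \mathbf A_k\sim\bigotimes_n\mathfrak p^n_k(\mathbf X_k),\qquad \mathbf X_{k+1}\sim\bigotimes_nP_{k,X^n_k,\overline\delta_{\mathbf X_k},A^n_k}.$$

The scenario is *$\Lambda$-Lipschitz* if $\mathfrak p^n_k(\mathbf x)=\tilde{\mathfrak p}^n_k(x^n,\overline\delta_{\mathbf x})$, where each map $\xi\mapsto\tilde{\mathfrak p}^n_k(x,\xi)$ is $\Lambda$-Lipschitz on $\Delta$. This is the symmetric continuity of [CJ23] with a linear modulus. A policy is *oblivious* if it depends only on time and the player's own state.

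### 3.3. Risk measure and score operators

Let $0\le\underline\sigma\le1\le\overline\sigma<\infty$. Let $\Sigma$ be a nonempty set of nondecreasing functions $\sigma:[0,1]\to[\underline\sigma,\overline\sigma]$ with integral one. For an integrable $Z$ with quantile function $F_Z^{-1}$, set
$$\rho(Z)=\sup_{\sigma\in\Sigma}\int_0^1\sigma(s)F_Z^{-1}(s)\,ds.\tag{3.1}$$

The functional $\rho$ is monotone, translation invariant, positively homogeneous and subadditive, and $\rho\ge\mathbb E$. By Kusuoka's representation [Kus01], (3.1) describes the law-invariant coherent risk measures that are Lipschitz in $L^1$. It includes the mixtures of average values-at-risk in [CJ23, Appendix A.3], with $\overline\sigma$ in the role of $\bar c$.

Put $g(z)=\overline\sigma z^+-\underline\sigma z^-$. Since $\rho(Z)-\rho(Z')\le\rho(Z-Z')\le\mathbb Eg(Z-Z')$, we have
$$\rho(Z)-\rho(Z')\le\overline\sigma\,\mathbb E(Z-Z')^+,\tag{3.2}$$
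$$|\rho(Z)-\rho(Z')-\mathbb E(Z-Z')|\le(\overline\sigma-\underline\sigma)\,\mathbb E|Z-Z'|.\tag{3.3}$$

Let $\gamma=\sup_{\sigma\in\Sigma}\big(\int_{1/2}^1\sigma-\int_0^{1/2}\sigma\big)$, which is the risk of a fair $\pm1$ bet. Then $\gamma>0$ if and only if $\rho\ne\mathbb E$.

For $u:\mathbb X^N\to\mathbb R$, player $n$ uses the operator
$$G^n_ku(\mathbf x,\mathbf a)=h\,c(t_k,x^n,\overline\delta_{\mathbf x},a^n)+\rho(u(\mathbf Y)),\qquad \mathbf Y\sim\bigotimes_mP_{k,x^m,\overline\delta_{\mathbf x},a^m}.$$
Let $S^n_ku(\mathbf x,a)$ be its average over $\mathbf a^{-n}\sim\bigotimes_{m\ne n}\mathfrak p^m_k(\mathbf x)$, with $a^n=a$. As in [CJ23], randomization of actions is thus averaged outside $\rho$. The value and the optimal value of player $n$ are
$$U^n_k(\mathbf x)=\int S^n_kU^n_{k+1}(\mathbf x,a)\,\mathfrak p^n_k(\mathbf x)(da),\qquad U^{n*}_k(\mathbf x)=\min_aS^n_kU^{n*}_{k+1}(\mathbf x,a).$$
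Both equal $V(x^n,\overline\delta_{\mathbf x})$ at $k=K$.

In the MFG, a sequence $(\xi_k)_{k\le K}$ in $\Delta$ is given, and
$$\overline S_kv(x,a)=h\,c(t_k,x,\xi_k,a)+\rho(v(Y)),\qquad Y\sim P_{k,x,\xi_k,a}.$$
The same recursions, started from $V(\cdot,\xi_K)$, define the value $\overline U_k$ of an oblivious policy and the optimal value $\overline U^*_k$.

### 3.4. Mean field flows

A *mean field flow* is a sequence $\Psi=(\psi_k)_{k<K}$ in $\mathcal P(\mathbb X\times\mathbb A)$ in which $\psi_k$ has state marginal $\xi_k$, where
$$\xi_0=\mathring\xi,\qquad \xi_{k+1}=\int P_{k,x,\xi_k,a}\,\psi_k(dx\,da).$$
Disintegrating each $\psi_k$ gives an oblivious policy, the policy *induced* by $\Psi$.

A Lipschitz scenario has a mean field counterpart [CJ23]. Let $(\overline X^n,\overline A^n)$, $n\le N$, be independent chains started from $\mathring\xi$, with
$$\overline A^n_k\sim\tilde{\mathfrak p}^n_k(\overline X^n_k,\overline\xi_k),\qquad\overline X^n_{k+1}\sim P_{k,\overline X^n_k,\overline\xi_k,\overline A^n_k},\qquad\overline\xi_k=\frac1N\sum_n\mathrm{Law}(\overline X^n_k).$$
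Then $\overline\psi_k=\frac1N\sum_n\mathrm{Law}(\overline X^n_k,\overline A^n_k)$ defines a mean field flow $\overline\Psi$.

### 3.5. Technical assumptions and the error term

The first assumption is in force throughout. The other two are needed only for the results of Section 6.

**Assumption 3.1.** For some $L\ge1$, the maps $q_x$, $c$ and $V$ are bounded by $L$ and are $L$-Lipschitz with respect to $|\xi-\xi'|+d_{\mathbb A}(a,a')$. Moreover, $h\le1/(2L)$.

**Assumption 3.2.** The risk measure is spectral, that is, $\Sigma=\{\sigma\}$. We take $\underline\sigma=\sigma(0+)$ and $\overline\sigma=\sigma(1-)$. The maps $q$ and $c$ are jointly continuous.

**Assumption 3.3.** The set $\mathbb A$ is a compact convex subset of a Euclidean space. The rates are affine in $a$. The running cost is $C^1$ and $\lambda$-strongly convex in $a$, for some $\lambda>0$. The gradients $\nabla_aq_{xy}$ and $\nabla_ac$ are $L$-Lipschitz in $\xi$.

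Our error term is
$$\mathfrak e=\frac1{\sqrt N}+\frac{\overline\sigma-\underline\sigma}{\sqrt{1+Nh}}.$$

## 4. Exploitabilities at a small time step

Define the nonnegative gaps
$$\Gamma^n_k(\mathbf x,a)=S^n_kU^{n*}_{k+1}(\mathbf x,a)-U^{n*}_k(\mathbf x),\qquad\overline\Gamma_k(x,a)=\overline S_k\overline U^*_{k+1}(x,a)-\overline U^*_k(x).$$
The *end exploitability* and the *total (stepwise) exploitability* of player $n$ are
$$\mathcal R^n=\rho(U^n_0(\mathbf X_0))-\rho(U^{n*}_0(\mathbf X_0)),\qquad\mathfrak R^n=\sum_{k<K}\mathbb E\,\Gamma^n_k(\mathbf X_k,A^n_k).$$
For a mean field flow $\Psi$, with its induced policy and $X_0\sim\mathring\xi$, they are
$$\overline{\mathcal R}(\Psi)=\rho(\overline U_0(X_0))-\rho(\overline U^*_0(X_0)),\qquad\overline{\mathfrak R}(\Psi)=\sum_{k<K}\int\overline\Gamma_k\,d\psi_k.$$

An MFE is a flow with $\overline{\mathcal R}(\Psi)=0$. A *Markov perfect equilibrium* (MPE) is a scenario in which every $\mathfrak p^n_k(\mathbf x)$ is supported by the zeros of $\Gamma^n_k(\mathbf x,\cdot)$. In an MPE we have $U^n=U^{n*}$ and $\mathcal R^n=\mathfrak R^n=0$. MPEs exist by backward induction, because a game with continuous costs on compact metric action spaces has a mixed equilibrium [Gli52].

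In [CJ23], the summands of the total exploitability carry the weights $\overline\sigma^{\,k+1}$, so that it dominates the end exploitability. These weights blow up as $h\to0$, and we have dropped them. In the MFG this costs only a constant.

**Proposition 4.1.** *Every mean field flow satisfies $\overline{\mathcal R}(\Psi)\le\overline\sigma^{\,d}e^{2LT}\,\overline{\mathfrak R}(\Psi)$.*

## 5. Approximation capability under frequent decisions

The first theorem contains the counterparts of the two approximation theorems of [CJ23].

**Theorem 5.1.** *Suppose Assumption 3.1, and let $\rho$ be as in (3.1). There is a constant $C$, depending only on $d,L,T,\Lambda$ and an upper bound for $\overline\sigma$, with the following properties.*

*(a) Every $\Lambda$-Lipschitz scenario satisfies*
$$\max_k\mathbb E|\overline\delta_{\mathbf X_k}-\overline\xi_k|\le\frac C{\sqrt N},\qquad\Big|\overline{\mathfrak R}(\overline\Psi)-\frac1N\sum_n\mathfrak R^n\Big|\le C\mathfrak e.$$

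*(b) If all players use the policy induced by a mean field flow $\Psi$, then for every $n$,*
$$|\mathcal R^n-\overline{\mathcal R}(\Psi)|+|\mathfrak R^n-\overline{\mathfrak R}(\Psi)|\le C\mathfrak e.$$

The second theorem shows that the order of $\mathfrak e$ cannot be improved in either direction.

**Theorem 5.2.** *Let $\rho\ne\mathbb E$ be as in (3.1). There are games $\mathsf G_\varepsilon$, $\varepsilon\in[0,1]$, with six states, two actions, $T=1$ and $L=2$, and oblivious policies $\mathsf s,\mathsf e$ with flows $\Psi^{\mathsf s},\Psi^{\mathsf e}$, such that the following holds whenever $h\le1/4$ and*
$$0\le\varepsilon\le\varepsilon_*:=\frac{\gamma}{25\sqrt{1+Nh}}.$$

*(a) The scenario in which everyone uses $\mathsf s$ is an MPE, but $\overline{\mathcal R}(\Psi^{\mathsf s})$ and $\overline{\mathfrak R}(\Psi^{\mathsf s})$ are at least $\varepsilon/3$.*

*(b) We have $\overline{\mathcal R}(\Psi^{\mathsf e})=\overline{\mathfrak R}(\Psi^{\mathsf e})=0$, but when everyone uses $\mathsf e$, both $\mathcal R^n$ and $\mathfrak R^n$ are at least $\varepsilon_*/3$.*

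*(c) If $\varepsilon>0$, then $|\overline\delta_{\mathbf X_K}-\xi_K|\ge2/3$ almost surely, for every MPE and every MFE.*

For a given $\theta<\infty$, one value $\varepsilon>0$ works for all $(N,h)$ with $Nh\le\theta$. The failure in (c) therefore occurs in a fixed game, however large $N$ is.

**Remark 5.3.** If the risk level is rescaled so that $\overline\sigma-\underline\sigma=O(\sqrt h)$, in the spirit of the diffusion limits of [Sta10, PS23], then $\mathfrak e=O(N^{-1/2})$. In that case $g(z)\to z$, so aversion to the player's own jumps also disappears. See Remark 7.5 for the entropic risk measure.

## 6. The limit game and its master equation

Suppose Assumption 3.2 and fix $\theta\in[0,\infty]$. All limits in this section are taken along a sequence with
$$N\to\infty,\qquad h\to0,\qquad Nh\to\theta.\tag{6.1}$$

A player's own cost and jumps are described, for $w\in\mathbb R^{\mathbb X}$, by
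$$f(t,x,\xi,a,w)=c(t,x,\xi,a)+\sum_{y\ne x}q_{xy}(t,\xi,a)\,g(w_y-w_x).$$
The jumps of the population are described, for $p\in\mathbb R^{\mathbb X}$ and nonnegative fluxes $r=(r_{yz})_{y\ne z}$, by
$$H_\theta(r,p)=\begin{cases}\sum_{y\ne z}r_{yz}\,g(p_z-p_y),&\theta=0,\\[2pt] \theta^{-1}\rho\big(\sum_{y\ne z}(p_z-p_y)\,\Pi_{yz}\big),&0<\theta<\infty,\\[2pt] \sum_{y\ne z}r_{yz}\,(p_z-p_y),&\theta=\infty.\end{cases}$$
Here the $\Pi_{yz}$ are independent Poisson variables with means $\theta r_{yz}$.

The function $H_\theta(r,\cdot)$ is sublinear and dominates $H_\infty(r,\cdot)$. It is therefore the support function of a convex set of drifts that contains the true drift. By Lemma B.1, or directly when $\theta=0$, this set has more than one point if $\theta<\infty$, $r\ne0$ and $\rho\ne\mathbb E$.

A *feedback* is a continuous map $\pi:[0,T]\times\mathbb X\times\Delta\to\mathcal P(\mathbb A)$ that is uniformly Lipschitz in $\xi$. Put
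$$r^\pi_{yz}(t,\xi)=\xi_y\int q_{yz}(t,\xi,a)\,\pi(t,y,\xi)(da),\qquad F^\pi=\int f\,\pi(t,x,\xi)(da),\qquad F^*=\min_af.$$
For $F\in\{F^\pi,F^*\}$, consider the system
$$-\partial_tW(t,x,\xi)=F\big(t,x,\xi,W(t,\cdot,\xi)\big)+H_\theta\big(r^\pi(t,\xi),\nabla_\xi W(t,x,\xi)\big),\qquad W(T,\cdot,\cdot)=V.\tag{6.2}$$

A *solution* is a Lipschitz function that satisfies the terminal condition and the following viscosity conditions. Let $\phi$ be smooth on $\mathbb R\times\mathbb R^{\mathbb X}$. If $W(\cdot,x,\cdot)-\phi$ attains its maximum over $[0,T]\times\Delta$ at a point with $t<T$, then (6.2) holds there with "$\le$" and with the derivatives of $\phi$. At a minimum it holds with "$\ge$".

**Theorem 6.1.** *Suppose Assumptions 3.1 and 3.2, and let $\pi$ be a feedback. For $F=F^\pi$ and for $F=F^*$, (6.2) has a unique solution, denoted by $W^\pi$ and $W^{\pi*}$ respectively. If all players use $\mathfrak p^n_k(\mathbf x)=\pi(t_k,x^n,\overline\delta_{\mathbf x})$, then along (6.1),*
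$$\max_{n,k,\mathbf x}\Big(|U^n_k(\mathbf x)-W^\pi(t_k,x^n,\overline\delta_{\mathbf x})|+|U^{n*}_k(\mathbf x)-W^{\pi*}(t_k,x^n,\overline\delta_{\mathbf x})|\Big)\to0.$$
*In particular, $\mathcal R^n\to\rho(W^\pi(0,X_0,\mathring\xi))-\rho(W^{\pi*}(0,X_0,\mathring\xi))$.*

Under Assumption 3.3, the map $a\mapsto f(t,x,\xi,a,w)$ has a unique minimizer $\hat a(t,x,\xi,w)$. A Lipschitz function $W$ then defines the deterministic feedback $\alpha^W(t,x,\xi)=\hat a(t,x,\xi,W(t,\cdot,\xi))$. The *master equation* is (6.2) with $\pi=\alpha^W$:
$$-\partial_tW=\min_af\big(t,x,\xi,a,W(t,\cdot,\xi)\big)+H_\theta\big(r^{\alpha^W}(t,\xi),\nabla_\xi W\big),\qquad W(T,\cdot,\cdot)=V.\tag{6.3}$$
For $\theta=\infty$, it has the usual form of a finite-state master equation.

**Theorem 6.2.** *Suppose Assumptions 3.1–3.3.*

*(a) There is $T_0>0$, depending only on $d,L,\lambda,\overline\sigma$, such that (6.3) has a solution for all $T\le T_0$ and $\theta\in[0,\infty]$.*

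*(b) Let $T$ be arbitrary, and suppose that (6.3) has a solution $W$. Then $W$ is unique, and every sequence of MPEs along (6.1) satisfies*
$$\max_{n,k,\mathbf x}|U^n_k(\mathbf x)-W(t_k,x^n,\overline\delta_{\mathbf x})|\to0,$$
$$\max_{n,k,\mathbf x}\ \max_{a\in\operatorname{supp}\mathfrak p^n_k(\mathbf x)}d_{\mathbb A}\big(a,\alpha^W(t_k,x^n,\overline\delta_{\mathbf x})\big)\to0.$$
*Moreover, $\mathbb E\max_k|\overline\delta_{\mathbf X_k}-\xi(t_k)|\to0$, where $\xi(0)=\mathring\xi$ and $\dot\xi=\sum_{y\ne z}r^{\alpha^W}_{yz}(t,\xi)(\delta_z-\delta_y)$.*

No symmetry or continuity of the equilibria is assumed in (b). Appendix A solves (6.3) explicitly in one game, for all $T$ and $\theta$.

## 7. Proofs

It suffices to treat player 1. We write $\mathbf x^-=(x^2,\dots,x^N)$ and set
$$B=L(1+T),\qquad\mathsf D(\mathbf x,\mathbf x')=\mathbf 1_{\{x^1\ne x'^1\}}+\frac1N\sum_m\mathbf 1_{\{x^m\ne x'^m\}}.$$
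All value functions are bounded by $B$. The letter $C$ denotes constants that do not depend on $N$, $h$ or $k$.

### 7.1. Estimates that are uniform in the time step

We repeatedly use the following *basic coupling*. Two copies of a player who occupy the same state, face $\xi$ and $\xi'$, and play $a$ and $a'$, can be coupled so that their next states differ with probability at most $hL(|\xi-\xi'|+d_{\mathbb A}(a,a'))$. If the actions are drawn from one $\Lambda$-Lipschitz policy, we first couple them optimally. The probability is then at most $hL(1+\Lambda)|\xi-\xi'|$. Different players are coupled independently, and copies in different states are coupled arbitrarily.

This coupling and (3.2) have two immediate consequences. First, if $u$ is $\ell$-Lipschitz for $\mathsf D$ and $u'$ is arbitrary, then
$$|G^1_ku(\mathbf x,\mathbf a)-G^1_ku'(\mathbf x,\mathbf a')|\le\|u-u'\|+hL(1+2\overline\sigma\ell)\max_md_{\mathbb A}(a^m,a'^m).\tag{7.1}$$
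Second, for $\|v\|\le B$ and $Y\sim P_{k,x,\xi,a}$, the quantity
$$I_k(x,\xi,a,v)=h\,c(t_k,x,\xi,a)+\rho(v(Y)-v(x))\tag{7.2}$$
is bounded by $Ch$ and is $Ch$-Lipschitz in $(\xi,a,v)$, because $\mathbb P(Y\ne x)\le Lh$. Note that $\overline S_kv(x,a)=v(x)+I_k(x,\xi_k,a,v)$.

**Lemma 7.1.** *In a $\Lambda$-Lipschitz scenario, let $u$ be $U^1$ or $U^{1*}$. Then each $u_k$ is $\ell$-Lipschitz for $\mathsf D$, with $\ell=2L\exp(5\overline\sigma L(1+\Lambda)T)$. Moreover, $\|u_k-u_{k+1}\|\le Ch$.*

*Proof.* The function $u_K$ has Lipschitz constant $\ell_K=2L$. Suppose that $u_{k+1}$ has constant $\ell_{k+1}\ge2L$. Fix $\mathbf x,\mathbf x'$ and let $D=\mathsf D(\mathbf x,\mathbf x')$, so that $|\overline\delta_{\mathbf x}-\overline\delta_{\mathbf x'}|\le2D$.

Run one period from both configurations under the basic coupling. If $u=U^{1*}$, let player 1 use in both copies an action that is optimal at $\mathbf x'$. Only new disagreements can increase $\mathsf D$, so
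$$\mathbb E(\mathsf D(\mathbf Y,\mathbf Y')-D)^+\le4hL(1+\Lambda)D.$$
Given the actions, translation invariance and (3.2) yield
$$\rho(u_{k+1}(\mathbf Y))\le\rho(u_{k+1}(\mathbf Y'))+\ell_{k+1}D+\overline\sigma\ell_{k+1}\,\mathbb E\big[(\mathsf D(\mathbf Y,\mathbf Y')-D)^+\,\big|\,\mathbf a,\mathbf a'\big].$$
The expected running costs differ by at most $2hL(1+\Lambda)D$. Averaging over the actions gives
$$u_k(\mathbf x)-u_k(\mathbf x')\le\ell_{k+1}\big(1+5\overline\sigma L(1+\Lambda)h\big)D.$$
This proves the first claim. The second follows from (3.2) and $\mathbb E\,\mathsf D(\mathbf Y,\mathbf x)\le2Lh$. ∎

**Lemma 7.2.** *In a $\Lambda$-Lipschitz scenario, the basic coupling started from $\overline{\mathbf X}_0=\mathbf X_0$ satisfies*
$$\max_n\mathbb P(X^n_k\ne\overline X^n_k)+\mathbb E|\overline\delta_{\mathbf X_k}-\overline\xi_k|\le CN^{-1/2}.$$

*Proof.* Let $b_k$ be the first term. By independence, $\mathbb E|\overline\delta_{\overline{\mathbf X}_k}-\overline\xi_k|\le\sqrt{d/N}$, so the second term is at most $2b_k+\sqrt{d/N}$. Hence $b_{k+1}\le b_k+hL(1+\Lambda)(2b_k+\sqrt{d/N})$. Since $b_0=0$, Gronwall's lemma concludes. ∎

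### 7.2. Approximating the $N$-player values

Fix a $\Lambda$-Lipschitz scenario. The mean field operators below refer to $(\overline\xi_k)$. Let $\mathbb E_{\mathbf x}$ average over the actions and the next states $\mathbf Y^-$ of players $2,\dots,N$, starting from $\mathbf x$ in period $k$.

**Lemma 7.3.** *Let $u:\mathbb X^N\to[-B,B]$ be $\ell$-Lipschitz for $\mathsf D$, and let $v:\mathbb X\to[-B,B]$. Put $R=\mathbb E_{\mathbf x}u(x^1,\mathbf Y^-)-v(x^1)$. Then*
$$\max_a\big|S^1_ku(\mathbf x,a)-\overline S_kv(x^1,a)-R\big|\le Ch\Big(\mathfrak e+|\overline\delta_{\mathbf x}-\overline\xi_k|+\mathbb E_{\mathbf x}\|u(\cdot,\mathbf Y^-)-v\|\Big).$$

*Proof.* Fix all the actions $\mathbf a$, so that $Y^1,\dots,Y^N$ are independent. Let $\hat u(y)=\mathbb Eu(y,\mathbf Y^-)$ and $M_y=u(y,\mathbf Y^-)-\hat u(y)$.

Each $Y^m$ with $m\ge2$ differs from $x^m$ with probability at most $Lh$, and it influences $u$ by at most $\ell/N$. Hence $\mathbb E|M_y|\le2\ell Lh$, and the Efron–Stein inequality gives $\mathbb EM_y^2\le\ell^2Lh/N$. Since $M_{Y^1}$ is centered, (3.3) yields
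$$|\rho(u(\mathbf Y))-\rho(\hat u(Y^1))|\le C(\overline\sigma-\underline\sigma)\min\{h,\sqrt{h/N}\}\le Ch\mathfrak e.\tag{7.3}$$

Thus $G^1_ku(\mathbf x,\mathbf a)$ is within $Ch\mathfrak e$ of $\hat u(x^1)+I_k(x^1,\overline\delta_{\mathbf x},a^1,\hat u)$. By the Lipschitz property of (7.2),
$$\big|G^1_ku(\mathbf x,\mathbf a)-\overline S_kv(x^1,a^1)-\hat u(x^1)+v(x^1)\big|\le Ch\big(\mathfrak e+|\overline\delta_{\mathbf x}-\overline\xi_k|+\|\hat u-v\|\big).$$
The function $\hat u$ does not depend on $a^1$. Average over $\mathbf a^-$ and use Jensen's inequality. ∎

**Proposition 7.4.** *Let $(u,v)$ be $(U^{1*},\overline U^*)$ or $(U^1,\overline U)$, where $\overline U$ is the value of the oblivious policy $\tilde{\mathfrak p}^1_k(\cdot,\overline\xi_k)$. Then*
$$\max_k\mathbb E\|u_k(\cdot,\mathbf X_k^-)-v_k\|\le C\mathfrak e.$$

*Proof.* Let $w_k(x)=\mathbb Eu_k(x,\overline{\mathbf X}^-_k)$. The coordinates of $\overline{\mathbf X}_k^-$ are independent. Lemma 7.1, the Efron–Stein inequality and Lemma 7.2 therefore give
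$$\mathbb E\|u_k(\cdot,\overline{\mathbf X}^-_k)-w_k\|+\mathbb E\|u_k(\cdot,\mathbf X^-_k)-w_k\|\le CN^{-1/2}.\tag{7.4}$$
It remains to bound $\|w_k-v_k\|$.

Fix $x$. Apply Lemma 7.3 to $u_{k+1}$ and $w_{k+1}$ at the random configuration $\mathbf x=(x,\overline{\mathbf X}^-_k)$. Here $\mathbb E|\overline\delta_{\mathbf x}-\overline\xi_k|\le CN^{-1/2}$. One step of the basic coupling thus gives $\mathbb P(Y^m\ne\overline X^m_{k+1})\le ChN^{-1/2}$ for $m\ge2$, and so
$$\mathbb E\|u_{k+1}(\cdot,\mathbf Y^-)-u_{k+1}(\cdot,\overline{\mathbf X}^-_{k+1})\|\le ChN^{-1/2}.$$
Consequently $|\mathbb ER|\le ChN^{-1/2}$. By (7.4), the right-hand side in Lemma 7.3 has expectation at most $Ch\mathfrak e$.

In the case of optimal values, minimizing over $a$ and then taking expectations yields
$$\big|w_k(x)-\min_a\overline S_kw_{k+1}(x,a)\big|\le Ch\mathfrak e.$$
In the other case, we integrate against $\tilde{\mathfrak p}^1_k(x,\overline\delta_{\mathbf x})$ instead. Since $\overline S_kw_{k+1}(x,\cdot)$ is $Ch$-Lipschitz, replacing this kernel by $\tilde{\mathfrak p}^1_k(x,\overline\xi_k)$ costs at most $ChN^{-1/2}$ in expectation.

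In both cases, $w$ satisfies the recursion defining $v$ up to $Ch\mathfrak e$ per period. That recursion is nonexpansive in $\|\cdot\|$, and $\|w_K-v_K\|\le CN^{-1/2}$. Hence $\|w_k-v_k\|\le C\mathfrak e$. ∎

### 7.3. Proof of Proposition 4.1

For $Y\sim\mu\in\Delta$, formula (3.1) gives
$$\rho(v(Y))\le\max\{\langle\tilde\mu,v\rangle:\tilde\mu\in\Delta,\ \tilde\mu\le\overline\sigma\mu\}.$$
The right-hand side is concave in $\mu$.

Let $p_k$ be the transition matrix of the policy induced by $\Psi$. Let $\chi_k(x)$ be the average of $\overline\Gamma_k(x,\cdot)$ under this policy, and put $D_k=\overline U_k-\overline U^*_k$. By subadditivity and Jensen's inequality, $D_k\le\chi_k+\tilde p_kD_{k+1}$ for some stochastic matrix $\tilde p_k\le\overline\sigma p_k$. Likewise, $\overline{\mathcal R}(\Psi)\le\langle\tilde\xi_0,D_0\rangle$ for some law $\tilde\xi_0\le\overline\sigma\mathring\xi$.

Let $\tilde\xi_k$ be the marginals of the Markov chain with these data. Then
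$$\overline{\mathcal R}(\Psi)\le\sum_k\langle\tilde\xi_k,\chi_k\rangle,\qquad\overline{\mathfrak R}(\Psi)=\sum_k\langle\xi_k,\chi_k\rangle.$$
It suffices to show that $\tilde\xi_k\le\overline\sigma^{\,d}e^{2LT}\xi_k$.

Consider a path that is at $x$ at time $k$. Its last-exit decomposition gives distinct states $x_0,\dots,x_j=x$ and times $k_1<\dots<k_j<k$, such that the path starts at $x_0$ and jumps from $x_{i-1}$ to $x_i$ in period $k_i$. Since $j+1\le d$, this event has probability at most
$$\overline\sigma^{\,d}\,\mathring\xi(x_0)\prod_ip_{k_i}(x_{i-1},x_i)$$
for the modified chain.

The original chain starts at $x_0$ and makes exactly these jumps before time $k$ with probability at least $(1-Lh)^K\mathring\xi(x_0)\prod_ip_{k_i}(x_{i-1},x_i)$. These last events are disjoint, and $(1-Lh)^K\ge e^{-2LT}$. Summing over the states and times finishes the proof. ∎

### 7.4. Proof of Theorem 5.1

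The first bound in (a) is part of Lemma 7.2.

Apply Lemma 7.3 with $\mathbf x=\mathbf X_k$, $u=U^{1*}_{k+1}$ and $v=\overline U^*_{k+1}$. The term $R$ does not depend on $a$, so it cancels from the gaps. Given $\mathbf X_k$, the vector $\mathbf Y^-$ has the law of $\mathbf X^-_{k+1}$. Lemma 7.2 and Proposition 7.4 therefore give
$$\mathbb E\big|\Gamma^1_k(\mathbf X_k,A^1_k)-\overline\Gamma_k(X^1_k,A^1_k)\big|\le Ch\mathfrak e.$$

By (7.2), $\overline\Gamma_k$ is bounded by $Ch$ and is $Ch$-Lipschitz in $a$. Under the coupling of Lemma 7.2, replacing $(X^1_k,A^1_k)$ by $(\overline X^1_k,\overline A^1_k)$ thus costs at most $ChN^{-1/2}$. Summing over $k$, we obtain for every player
$$\Big|\mathfrak R^n-\sum_k\mathbb E\,\overline\Gamma_k(\overline X^n_k,\overline A^n_k)\Big|\le C\mathfrak e.\tag{7.5}$$
Averaging over $n$ proves (a).

In (b), the scenario is $0$-Lipschitz and each $(\overline X^n_k,\overline A^n_k)$ has law $\psi_k$. So (7.5) is the claim for $\mathfrak R^n$. The claim for $\mathcal R^n$ follows from (3.2) and Proposition 7.4 at $k=0$. ∎

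**Remark 7.5.** This proof uses (3.3) only in (7.3), and makes no other use of positive homogeneity or subadditivity beyond (3.2). For the entropic risk measure $\log\mathbb Ee^Z$, inequality (3.2) holds with constant $e^{4B}$ when $|Z|\le2B$. The left-hand side of (7.3) is then at most $C\max_y\mathbb EM_y^2\le Ch/N$. Hence Theorem 5.1 holds for this measure with $\mathfrak e=N^{-1/2}$, uniformly in $h$.

### 7.5. Proof of Theorem 5.2

*The game.* A state consists of a status and a spin. The status is $\mathsf u$ (undecided), $\mathsf s$ (safe) or $\mathsf e$ (exposed), and the spin is $\pm1$. Players start undecided, with uniform spins. Spins flip at rate one.

The action set is $\{\mathsf s,\mathsf e\}$, with the discrete metric. While $t<1/2$, an undecided player moves at rate one to the status named by her action. There are no other jumps and no running cost. With $m(\xi)$ denoting the mean spin, the terminal cost is
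$$0\ \text{ in status }\mathsf u,\qquad\varepsilon\ \text{ in status }\mathsf s,\qquad|m(\xi)|\ \text{ in status }\mathsf e.$$
The policies $\mathsf s$ and $\mathsf e$ always play the action of the same name. Under any policy, a player has decided by the end with probability at least $1-e^{-1/2}>1/3$.

*Step 1: the value of exposure.* Let $i^1,\dots,i^N$ be the current spins. Let $m$ and $m'$ be the current and the next mean spin. Whatever the actions,
$$m'=(1-2h)m-\frac2NZ,\qquad Z=\sum_ni^n(\zeta_n-h),$$
where the $\zeta_n$ are independent Bernoulli$(h)$ variables.

With $v=Nh(1-h)$, we have $\mathbb EZ^2=v$ and $\mathbb EZ^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|Z|\ge v/\sqrt{1+3v}$. By Lemma B.1 and $h\le1/4$,
$$\rho(\pm m')\ge\pm(1-2h)m+\kappa,\qquad\kappa:=\frac{\sqrt3\,\gamma h}{4\sqrt{1+Nh}}.$$

Now use $|m|\ge\pm m$ at the terminal time and induct backward. In any scenario and for both signs, the value and the optimal value of an exposed player in period $k$ are at least
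$$\pm(1-2h)^{K-k}m+\kappa\sum_{j<K-k}(1-2h)^j.$$
If $t_k\le3/4$, they are therefore at least $\kappa(1-e^{-1/2})/(2h)\ge2\varepsilon_*$, in every configuration.

*Step 2: the $N$pG.* Let $\nu\in[h,1]$ be the risk of a Bernoulli$(h)$ variable. Set $\beta_k=0$ if $t_k\ge1/2$, and $\beta_k=\beta_{k+1}+(1-\beta_{k+1})\nu$ otherwise. Then $\beta_0\ge1-e^{-1/2}>1/3$.

We claim that in any scenario the optimal value of an undecided player is $\varepsilon\beta_k$. This is clear for $t_k\ge1/2$. Suppose that it holds at $k+1$ and that $t_k<1/2$, so that $t_{k+1}\le3/4$. Action $\mathsf s$ scores
$$\varepsilon\beta_{k+1}+(\varepsilon-\varepsilon\beta_{k+1})\nu=\varepsilon\beta_k.$$
By Step 1, action $\mathsf e$ scores at least $\varepsilon\beta_{k+1}+(2\varepsilon_*-\varepsilon\beta_{k+1})\nu$. This proves the claim, and it shows that the gap of $\mathsf e$ is at least $\varepsilon_*h$.

Hence the scenario in which everyone uses $\mathsf s$ is an MPE. Moreover, every scenario satisfies
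$$\mathfrak R^n\ge\varepsilon_*\,\mathbb P(\text{player }n\text{ ends exposed}).\tag{7.6}$$
When everyone uses $\mathsf e$, the same induction gives $U^n_0(\mathbf X_0)\ge2\varepsilon_*\beta_0$, so $\mathcal R^n\ge\varepsilon_*\beta_0$.

*Step 3: the MFG.* The mean spin vanishes along every flow. The optimal value is therefore zero in statuses $\mathsf u$ and $\mathsf e$, and both exploitabilities of $\Psi^{\mathsf e}$ vanish. In a decision period, the gap of action $\mathsf s$ for an undecided player is $\varepsilon\nu\ge\varepsilon h$. Using also $\rho\ge\mathbb E$, we find for every flow
$$\min\{\overline{\mathcal R}(\Psi),\overline{\mathfrak R}(\Psi)\}\ge\varepsilon\,\xi_K(\text{status }\mathsf s).\tag{7.7}$$

Steps 2 and 3 prove (a) and (b). If $\varepsilon>0$, then by (7.7) every MFE ends with more than a third of the population exposed. By (7.6), almost surely nobody is exposed in an MPE. This proves (c). ∎

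### 7.6. Proof of Theorem 6.1

*Step 1: uniqueness.* Let $W,W'$ be solutions with $\max(W-W')>0$. Choose $\beta>0$ such that $\max(W-W'-\beta(T-t))>0$. For $\epsilon>0$, let $(x,t,\xi,s,\zeta)$ maximize
$$W(t,x,\xi)-W'(s,x,\zeta)-\beta(T-t)-\frac{(t-s)^2+\|\xi-\zeta\|_2^2}{2\epsilon}.$$

Since the solutions are Lipschitz, $|t-s|+|\xi-\zeta|\le C\epsilon$. Hence $p=(\xi-\zeta)/\epsilon$ is bounded. The terminal condition forces $t,s<T$ for small $\epsilon$.

Put $w=W(t,\cdot,\xi)$ and $w'=W'(s,\cdot,\zeta)$. Maximality in $x$ gives $w_y-w_x\le w'_y-w'_x$ for all $y$, so $F(t,x,\xi,w)\le F(t,x,\xi,w')$. Subtracting the two viscosity inequalities yields
$$\beta\le F(t,x,\xi,w')-F(s,x,\zeta,w')+H_\theta(r^\pi(t,\xi),p)-H_\theta(r^\pi(s,\zeta),p).$$
By continuity and Lemma B.3(a), the right-hand side tends to zero with $\epsilon$. This is a contradiction.

*Step 2: compactness.* Let $(u,F)$ be $(U^1,F^\pi)$ or $(U^{1*},F^*)$. By symmetry, $u_k(\mathbf x)$ is a function $\tilde u(t_k,x^1,\overline\delta_{\mathbf x})$.

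Two configurations with the same first entry can be rearranged to differ in $N|\overline\delta_{\mathbf x}-\overline\delta_{\mathbf x'}|/2$ places. By Lemma 7.1, $\tilde u(\cdot,x,\cdot)$ is therefore $C$-Lipschitz in time and $\ell/2$-Lipschitz in $\xi$. It is defined on a grid that becomes dense in $[0,T]\times\Delta$. By Lipschitz extension and the Arzelà–Ascoli theorem, a subsequence converges uniformly to a function $W$ with the same bounds, and $W(T,\cdot,\cdot)=V$.

*Step 3: consistency.* Suppose that $W(\cdot,x,\cdot)-\phi$ attains its maximum at $(t,\xi)$ with $t<T$. After adding a quadratic term to $\phi$, we may assume that the maximum is strict. Let $(t_k,\overline\delta_{\mathbf x})$, with $x^1=x$, maximize $\tilde u(\cdot,x,\cdot)-\phi$ on the grid. These points converge to $(t,\xi)$. Put $w=W(t,\cdot,\xi)$ and $p=\nabla_\xi\phi(t,\xi)$.

Fix actions $\mathbf a$. All errors below are uniform in $\mathbf a$. Define
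$$J=\frac1N\sum_{m\ge2}(\delta_{Y^m}-\delta_{x^m}),\qquad r^{\mathbf a}_{yz}=\frac1N\sum_{m\ge2:\,x^m=y}q_{yz}(t_k,\overline\delta_{\mathbf x},a^m).\tag{7.8}$$
Then $\mathbb E|J|\le2Lh$ and $\mathbb E|J|^2\le C(h^2+h/N)=o(h)$.

The variables $Z_y=u_{k+1}(y,\mathbf Y^-)$ satisfy $|Z_y-w_y|\le o(1)+C|J|$, and $\mathbb P(|J|>\sqrt h)\le2L\sqrt h$. Lemma B.2 with $q'=0$ gives
$$G^1_ku_{k+1}(\mathbf x,\mathbf a)=\rho(Z_x)+hf(t,x,\xi,a^1,w)+o(h).$$

By maximality,
$$Z_x-u_k(\mathbf x)\le\phi(t_{k+1},\overline\delta_{\mathbf x}+J)-\phi(t_k,\overline\delta_{\mathbf x}).$$
The right-hand side equals $h\,\partial_t\phi(t,\xi)+\langle p,J\rangle$ up to $o(h)$ in $L^1$. Monotonicity, (3.2) and Lemma B.3 now yield
$$G^1_ku_{k+1}(\mathbf x,\mathbf a)-u_k(\mathbf x)\le h\big(\partial_t\phi(t,\xi)+f(t,x,\xi,a^1,w)+H_\theta(r^{\mathbf a},p)+o(1)\big).$$

Average over $\mathbf a^-$. The actions are independent, so $\mathbb E|r^{\mathbf a}-r^\pi(t,\xi)|\to0$. Next, integrate over $a^1$ if $u=U^1$, and minimize over $a^1$ if $u=U^{1*}$. The left-hand side becomes zero. Dividing by $h$ and passing to the limit gives
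$$-\partial_t\phi(t,\xi)\le F(t,x,\xi,w)+H_\theta(r^\pi(t,\xi),p).$$

At a minimum, the same argument applies with the inequalities reversed. Thus $W$ is a solution, and by Step 1 the whole sequence converges. The limit of $\mathcal R^n$ follows from (3.2) and the law of large numbers for $\overline\delta_{\mathbf X_0}$. ∎

### 7.7. Proof of Theorem 6.2

Let $f,f'$ be the objectives for two values of $(\xi,w)$, with minimizers $a,a'$. Strong convexity gives
$$\lambda\,d_{\mathbb A}(a,a')^2\le(f-f')(a')-(f-f')(a).$$
By Assumption 3.3, $\hat a$ is therefore Lipschitz in $(\xi,w)$ for bounded $w$, uniformly in $t$. It is jointly continuous because the minimizer is unique. Hence $\alpha^W$ is a feedback whenever $W$ is continuous and uniformly Lipschitz in $\xi$.

*Part (a).* Let $T\le1$. Let $\mathcal W$ be the set of continuous functions bounded by $2L$ and $2L$-Lipschitz in $\xi$. It is complete under $\|\cdot\|$. Let $C_1$ be the Lipschitz constant of $\hat a$ on $\{\|w\|\le2L\}$. For $W\in\mathcal W$, the feedback $\alpha^W$ has Lipschitz constant $\Lambda_0=C_1(1+2L)$. Choose $T_0\le1$ such that
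$$\exp(5\overline\sigma L(1+\Lambda_0)T_0)\le2,\qquad T_0L(1+8\overline\sigma L)C_1\le\tfrac12.$$

For $T\le T_0$, Lemma 7.1 holds with $\ell\le4L$. By Step 2 of Section 7.6, the map $\mathcal TW=W^{\alpha^W}$ sends $\mathcal W$ into itself. Summing (7.1) over $k$ and passing to the limit gives
$$\|\mathcal TW-\mathcal TW'\|\le TL(1+8\overline\sigma L)C_1\|W-W'\|\le\tfrac12\|W-W'\|.$$
The fixed point of $\mathcal T$ solves (6.3), because $F^{\alpha^W}=F^*$ at $W$.

*Part (b).* Let $\widetilde U^n$ be the values when everyone uses $\alpha^W$. The function $W$ solves (6.2) with $\pi=\alpha^W$ and $F=F^\pi$. By Theorem 6.1, $\widetilde U^n$ converges uniformly to $W$. In particular, $\|W\|\le B$.

For the values $U^n$ of an MPE, put $e_k=\max_n\|U^n_k-\widetilde U^n_k\|$, so that $e_K=0$. Below, the terms $o(1)$ are uniform in the player, the period, the configuration and the actions.

Fix $k$ and $\mathbf x$. Write $w=W(t_k,\cdot,\overline\delta_{\mathbf x})$ and $f(a)=f(t_k,x^1,\overline\delta_{\mathbf x},a,w)$, and let $\alpha$ minimize $f$. For any actions of the other players, the variables $Z_y=U^1_{k+1}(y,\mathbf Y^-)$ satisfy
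$$|Z_y-w_y|\le e_{k+1}+o(1)+C|J|,$$
with $J$ as in (7.8).

Apply Lemma B.2 to the rates of the actions $a$ and $\alpha$, with $\eta=e_{k+1}+o(1)$ and $\eta'=2L\sqrt h$. Averaging over the other players' actions gives
$$\big|S^1_kU^1_{k+1}(\mathbf x,a)-S^1_kU^1_{k+1}(\mathbf x,\alpha)-h(f(a)-f(\alpha))\big|\le Ch\,d_{\mathbb A}(a,\alpha)\,(e_{k+1}+o(1)).$$

If $a\in\operatorname{supp}\mathfrak p^1_k(\mathbf x)$, then $a$ minimizes $S^1_kU^1_{k+1}(\mathbf x,\cdot)$. On the other hand, $f(a)-f(\alpha)\ge\frac\lambda2d_{\mathbb A}(a,\alpha)^2$. Hence
$$d_{\mathbb A}(a,\alpha)\le C(e_{k+1}+o(1)).\tag{7.9}$$
The same bound holds for every player.

The function $\widetilde U^1_{k+1}$ is Lipschitz by Lemma 7.1. Thus (7.1) and (7.9), applied to each player, give
$$e_k\le(1+Ch)e_{k+1}+h\,o(1).$$
Therefore $\max_ke_k\to0$. This proves the convergence of values, and (7.9) gives the convergence of actions. Uniqueness follows, since any two solutions are limits of the same sequence of MPEs.

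Finally, let $b$ be the vector field of the stated differential equation. It is continuous, and Lipschitz in $\xi$. By (7.9),
$$\overline\delta_{\mathbf X_{k+1}}-\overline\delta_{\mathbf X_k}=h\,b(t_k,\overline\delta_{\mathbf X_k})+h\,o(1)+\mathsf M_{k+1},$$
where the martingale differences satisfy $\mathbb E|\mathsf M_{k+1}|^2\le Ch/N$. Doob's inequality and Gronwall's lemma give the convergence of the flow. ∎

## Appendix A. A solvable example

Let $\rho$ be spectral, $\mathbb X=\{0,1\}^2$ and $\mathbb A=[0,1]$. In a state $(s,i)$, the coordinate $i$ jumps from 0 to 1 at rate one. The coordinate $s$ jumps from 0 to 1 at rate $1-a$. The running cost is $\overline\sigma a^2/2$. The terminal cost is $sm$, where $m=\xi(i=1)$. A player thus spends effort to avoid a loss whose size is determined by an uncontrolled feature of the population.

For a function of $\xi$ that depends only on $m$ and is nondecreasing in it, the Hamiltonian equals $b_\theta(m)\,\partial_m$ of that function, where
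$$b_0(m)=\overline\sigma(1-m),\qquad b_\theta(m)=\theta^{-1}\rho\big(\mathrm{Poisson}(\theta(1-m))\big),\qquad b_\infty(m)=1-m.$$

Let $\Phi=\Phi_\theta(\tau,m)$ be the flow of $\dot m=b_\theta(m)$ after time $\tau=T-t$. By Lemma B.3, $b_\theta$ is Lipschitz and $b_\theta(m)/(1-m)$ has a positive limit at $m=1$. Hence $\partial_m\Phi=b_\theta(\Phi)/b_\theta(m)$ extends continuously to $m=1$, and $\Phi$ is $C^1$. Define
$$z=\frac{2\Phi}{\Phi+(2-\Phi)e^{\overline\sigma\tau}},\qquad W(t,(1,i),\xi)=\Phi,\qquad W(t,(0,i),\xi)=\Phi-z.$$

As a function of $(\tau,\Phi)$, $z$ takes values in $[0,1]$ and satisfies
$$0\le\partial_\Phi z\le1,\qquad\partial_\tau z=-\overline\sigma(z-z^2/2).$$
So $W$ is nondecreasing in $m$. When $s=0$, the minimizer of $f$ is $a=z$ and the minimum is $\overline\sigma(z-z^2/2)$. When $s=1$, both vanish. It follows that $W$ satisfies (6.3) pointwise.

A $C^1$ pointwise solution is a solution in our sense. Indeed, at a maximum of $W-\phi$, the derivative of $\phi$ dominates that of $W$ in time and in each direction $\delta_{y'}-\delta_y$ with $\xi_y>0$, and $H_\theta$ is nondecreasing in these directional derivatives. Minima are treated in the same way.

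Theorem 6.2(b) therefore applies for every horizon, and the equilibrium effort converges to $z$, which is strictly increasing in $\Phi$. If $\rho\ne\mathbb E$ and $\theta<\infty$, then $b_\theta>b_\infty$ on $[0,1)$. For all $t<T$ and $m<1$, players with $s=0$ then exert strictly more effort than in the mean field regime $\theta=\infty$. The actual path of $m$ is the same for every $\theta$.

## Appendix B. Technical results

**Lemma B.1.** *Every $\rho$ of the form (3.1) satisfies $\rho(Z)\ge\mathbb EZ+\frac\gamma2\,\mathbb E|Z-\mathbb EZ|$.*

*Proof.* Fix $\sigma\in\Sigma$ and let $\gamma_\sigma=\int_{1/2}^1\sigma-\int_0^{1/2}\sigma$. The averages of $\sigma$ on the two halves of $[0,1]$ are $1\pm\gamma_\sigma$. Chebyshev's integral inequality on each half gives
$$\int_0^1\sigma F_Z^{-1}\ge\mathbb EZ+\gamma_\sigma\Big(\int_{1/2}^1F_Z^{-1}-\int_0^{1/2}F_Z^{-1}\Big)=\mathbb EZ+\gamma_\sigma\,\mathbb E|Z-\mu|,$$
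where $\mu$ is a median of $Z$. Finally, $\mathbb E|Z-\mathbb EZ|\le2\,\mathbb E|Z-\mu|$. ∎

The remaining lemmas use Assumption 3.2. Put $\varpi(s)=\overline\sigma-\sigma(1-s)+\sigma(s)-\underline\sigma$, so that $\varpi(0+)=0$.

**Lemma B.2.** *Let $x\in\mathbb X$, $w\in[-B,B]^{\mathbb X}$, $\eta\ge0$ and $0\le\eta'\le1/2$. Let $(Z_y)_{y\in\mathbb X}$ be random variables in $[-B,B]$ with $\mathbb P(|Z_y-w_y|>\eta)\le\eta'$. For nonnegative $q=(q_y)_{y\ne x}$ with $|q|\le L$, let $Y_q$ be independent of $(Z_y)$, with law $\delta_x+h\sum_yq_y(\delta_y-\delta_x)$. Then, for any two such vectors $q,q'$,*
$$\Big|\rho(Z_{Y_q})-\rho(Z_{Y_{q'}})-h\sum_{y\ne x}(q_y-q'_y)\,g(w_y-w_x)\Big|\le Ch\,|q-q'|\,\big(\eta+\eta'+\varpi(\eta'+Lh)\big).$$

*Proof.* Let $\varphi(u)=\int_{1-u}^1\sigma$. Fubini's theorem gives
$$\rho(Z)=-B+\int_{-B}^B\varphi(\mathbb P(Z>s))\,ds\qquad\text{for }|Z|\le B.$$

Put $T_y(s)=\mathbb P(Z_y>s)$. The tail function of $Z_{Y_q}$ is $T^q=T_x+h\sum_yq_y(T_y-T_x)$. Hence
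$$\rho(Z_{Y_q})-\rho(Z_{Y_{q'}})=h\sum_y(q_y-q_y')\int_{-B}^B\omega(s)\,(T_y(s)-T_x(s))\,ds,$$
where $\omega=\int_0^1\sigma\big(1-uT^q-(1-u)T^{q'}\big)\,du$ lies in $[\underline\sigma,\overline\sigma]$.

The set $\bigcup_y[w_y-\eta,w_y+\eta]$ has length at most $2d\eta$. Outside it, $|T_y(s)-\mathbf 1_{\{s<w_y\}}|\le\eta'$ for all $y$. Both $T^q$ and $T^{q'}$ are within $Lh$ of $T_x$, so outside this set we also have
$$\big|\omega(s)-\overline\sigma\mathbf 1_{\{s>w_x\}}-\underline\sigma\mathbf 1_{\{s<w_x\}}\big|\le\varpi(\eta'+Lh).$$
The claim now follows from
$$\int_{-B}^B\big(\overline\sigma\mathbf 1_{\{s>w_x\}}+\underline\sigma\mathbf 1_{\{s<w_x\}}\big)\big(\mathbf 1_{\{s<w_y\}}-\mathbf 1_{\{s<w_x\}}\big)\,ds=g(w_y-w_x).\qquad∎$$

**Lemma B.3.**

*(a) For all $\theta\in[0,\infty]$,*
$$|H_\theta(r,p)-H_\theta(r',p')|\le2\overline\sigma\big(|r-r'|\,\|p\|+|r'|\,\|p-p'\|\big).$$

*(b) With $J$ and $r^{\mathbf a}$ as in (7.8), we have $|h^{-1}\rho(\langle p,J\rangle)-H_{Nh}(r^{\mathbf a},p)|\le Ch\|p\|$.*

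*(c) The map $\theta\mapsto H_\theta(r,p)$ is continuous on $[0,\infty]$, uniformly for bounded $(r,p)$.*

*Proof.* (a) Poisson variables with means $\theta r_{yz}$ and $\theta r'_{yz}$ can be coupled at $L^1$ distance $\theta|r_{yz}-r'_{yz}|$. Now use (3.2). The cases $\theta=0$ and $\theta=\infty$ are immediate.

(b) Let $\mu\le Lh$ be the probability that a given player jumps. Couple her jump indicator $\zeta$ with a Poisson$(\mu)$ variable $\Pi$ so that $\zeta\ge\mathbf 1_{\{\Pi\ge1\}}$. Then
$$\mathbb E|\Pi-\zeta|=2(\mu-1+e^{-\mu})\le\mu^2.$$
Use a common i.i.d. sequence of destinations for both, and do this independently for all players. By Poisson thinning and superposition, $N\langle p,J\rangle$ is then within $2\|p\|N(Lh)^2$ in $L^1$ of the Poisson sum that defines $H_{Nh}(r^{\mathbf a},p)$. Apply (3.2) and divide by $Nh$.

(c) On $(0,\infty)$, use $\theta H_\theta(r,p)=H_1(\theta r,p)$ and part (a). At infinity, (3.3) and the variance of the Poisson sum give
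$$|H_\theta(r,p)-H_\infty(r,p)|\le2\overline\sigma\|p\|\sqrt{|r|/\theta}.$$

As $\theta\to0$, the coupling in (b) places the Poisson sum within $O(\theta^2)$ in $L^1$ of a variable that equals $p_z-p_y$ with probability $\theta r_{yz}$, and zero otherwise. Its positive values occupy a top quantile interval of length $O(\theta)$, and its negative values occupy a bottom one. By (3.1), its risk is $\theta H_0(r,p)+o(\theta)$.

Uniformity for bounded $(r,p)$ follows from (a). ∎
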